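\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ws}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The overlap in the Hopfield model by contraction]
{Rates of convergence by contraction for the overlap in the Hopfield model with an external field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hopfield model with $n$ neurons and $p\le n$ random patterns, at any inverse temperature $\beta>0$ and with a field $h>0$ along one pattern. For almost all patterns and for test functions with three bounded derivatives, we show that any fixed number of centered and rescaled overlap parameters is Gaussian up to an error of order $(p+\log n)/\sqrt n$. This implies and improves the main theorem of Eichelsbacher and Martschink. The proof is elementary and does not use Stein's method: the law of the overlap is almost fixed by a contraction whose fixed point is Gaussian.
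\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Hopfield model}
The Hopfield model goes back to Pastur and Figotin \cite{PF}, who viewed it as a spin glass, and to Hopfield \cite{Ho}, who viewed it as an associative memory. A state of the network is a vector $\sigma\in\{-1,1\}^n$. The $p$ stored patterns are made of independent symmetric signs $\xi_i^\mu$, whose joint law is denoted by $\Ws_\xi$. With $\xi_i=(\xi_i^1,\dots,\xi_i^p)^t$, the \emph{overlap} is
\[
\frac{S_n}{n}=\frac1n\sum_{i=1}^n\xi_i\sigma_i\in\R^p .
\]
Let $e_1,\dots,e_p$ be the unit vectors of $\R^p$ and put $e_{-l}=-e_l$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The Gibbs measure at inverse temperature $\beta$ with external field $he_l$ is
\begin{equation}\label{gibbs}
P_{n,\beta,he_l,\xi}(\sigma)\ \propto\ \exp\Bigl(\frac{\beta}{2n}|S_n|^2+h\langle S_n,e_l\rangle\Bigr).
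\end{equation}
For $\beta,h>0$ let $x^*$ be the positive solution of the Curie--Weiss equation $x=\tanh(\beta x+h)$.

If $p/n\to0$, the overlap concentrates at $x^*e_l$ for almost all patterns; this \emph{law of large numbers} is due to Bovier, Gayrard and Picco \cite{BGP}. The \emph{central limit theorem} needs a centering that depends on $\xi$. Gentz \cite{Ge} proved it for $p^3\log p=o(n)$, and Bovier and Gayrard \cite{BG} for $p=o(n)$. \emph{Rates of convergence} were given by Eichelsbacher and Martschink \cite{EM}. They combine the theorem of Reinert and R\"ollin \cite{RR} on exchangeable pairs with Gentz's estimates for the Hessian of the free energy, uniform moment bounds for the individual overlap parameters, and a computation of conditional variances. Exchangeable pairs also underlie the later Berry--Esseen bounds for mean-field Ising models with nonnegative couplings \cite{DM}, and with general couplings at high temperature \cite{LDM}.

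The proof given here needs none of these four ingredients. Given the Hubbard--Stratonovich field, which is the overlap plus Gaussian noise up to an affine map, the spins are independent. The central limit theorem for independent summands then shows that the rescaled overlap $W$ has almost the same law as
\[
\rho W+\text{independent Gaussian noise},\qquad \rho=\beta\bigl(1-(x^*)^2\bigr)<1 .
\]
Hence the distance $d$ from $W$ to the Gaussian fixed point satisfies $d\le\text{error}+\rho d$. The error is controlled by one moment bound, which comes from a tangent line to the concave function $u\mapsto\log\cosh\sqrt u$.

The closest method is that of Barhoumi-Andr\'eani, Butzek and Eichelsbacher \cite{BBE} for the Curie--Weiss model without field. They too apply a conditional central limit theorem, and then prove a separate limit theorem for the mixing variable. Our mixing variable has growing dimension, and the contraction makes that second step unnecessary. The tangent line bound is the inequality of Kearns and Saul \cite{KS}; for the concavity behind it see \cite{JJ} and, in the Hopfield model, \cite{Ta}. Deb and Mukherjee \cite{DM} obtain exponential moment bounds in a similar way, and L\"owe \cite{Lo} applies the special case $\log\cosh t\le t^2/2$ to the Hubbard--Stratonovich field when $\beta<1$ and $h=0$.

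\subsection{Statement of the main results}
\emph{General assumption.} We fix $\beta,h>0$, an integer $l\neq0$ and $k\in\mathbb N$. The number of patterns $p=p(n)$ satisfies $\max\{k,|l|\}\le p\le n$.

We abbreviate
\[
a:=\beta x^*+h,\qquad s:=1-(x^*)^2=\tanh'(a),\qquad \lambda_0:=ae_l .
\]
The patterns enter our estimates only through
\[
\delta:=\|\Gamma-\Id\|,\qquad\text{where}\quad\Gamma:=\frac1n\sum_{i=1}^n\xi_i\xi_i^t .
\]
The centering is defined by means of the quenched free energy
\[
\Phi(\lambda):=-\frac1{2\beta}|\lambda-he_l|^2+\frac1n\sum_{i=1}^n\log\cosh\langle\lambda,\xi_i\rangle,\qquad\lambda\in\R^p .
\]
Fix any radius $r>0$, and let $\lambda_*$ be any maximum point of $\Phi$ on the ball $|\lambda-\lambda_0|\le r$. With the projection $\pi_k:\R^p\to\R^k$ onto the first $k$ coordinates, put
\[
x:=\frac{\lambda_*-he_l}{\beta},\qquad W:=\sqrt n\,\pi_k\Bigl(\frac{S_n}n-x\Bigr),\qquad\Sigma:=\E[WW^t].
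\]
For the radius $r_1$ used in \cite{Ge,EM}, $x$ is the centering $x_l^n(\xi)$ of \cite[(1.12)]{EM}. The expectation $\E$ is taken with the patterns fixed and $\sigma$ distributed according to \eqref{gibbs}. The letter $Z$ stands for a standard normal vector in $\R^k$, independent of everything else. For a three times differentiable $g:\R^k\to\R$ we set
\[
[g]:=\max_{j=1,2,3}\ \sup_{w\in\R^k,\,|u|=1}|\partial_u^jg(w)|,
\]
where $\partial_u$ is the derivative in direction $u$.

\begin{theorem}\label{main}
There is a constant $C=C(\beta,h,k,r)$ such that for all $n$, all patterns $\xi$ and all $g$ with $[g]<\infty$,
\begin{equation}\label{det}
\bigl|\E g(W)-\E g(\Sigma^{1/2}Z)\bigr|\le C\,[g]\,\frac{p+n\delta^2}{\sqrt n}.
\end{equation}
Moreover, for $\Ws_\xi$-almost all $\xi$ and all $n\ge n_0(\xi)$,
\begin{equation}\label{as}
\bigl|\E g(W)-\E g(\Sigma^{1/2}Z)\bigr|\le C\,[g]\,\frac{p+\log n}{\sqrt n}.
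\end{equation}
Both bounds also hold with $\Sigma$ replaced by $\frac{s}{1-\beta s}\Id$.
\end{theorem}

\begin{remark}
The main theorem of \cite{EM}, Theorem 1.3 there, bounds the same difference by a constant times $\max\{p^{3/2}\epsilon_n,\,p^2/\sqrt n\}$. By its definition in \cite[(1.8)]{EM}, $\epsilon_n\ge c(\log n)^2/\sqrt n$ for some $c>0$. So \eqref{as} implies that theorem for all $p\le n$, and it extends the range in which the bound tends to zero from $p=o(n^{1/4})$ to $p=o(n^{1/2})$. In \cite{EM}, too, the constant involves the first three derivatives of $g$ and the estimates start at an index depending on $\xi$. The finitely many earlier $n$, whichever centering is used for them, can be absorbed into a constant depending on $\xi$.
\end{remark}

The same argument gives the other two theorems of \cite{EM} on the model with a field. As in \cite{RiRo}, let $\G$ be a class of Borel functions $g:\R^k\to[-1,1]$ that is closed under affine substitutions of the argument and satisfies
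\begin{equation}\label{class}
\sup_{g\in\G}\E\,\tilde g(Z,t)\le a_{\G}\,t\qquad\text{for all }t>0 .
\end{equation}
Here $\tilde g(w,t)$ is the oscillation of $g$ on the closed ball with center $w$ and radius $t$. The indicators of convex Borel sets are an example.

\begin{theorem}\label{nonsmooth}
The bounds \eqref{det} and \eqref{as} hold for all $g\in\G$, with $C[g]$ replaced by a constant depending only on $\beta,h,k,r$ and $a_\G$.
\end{theorem}

\begin{theorem}\label{fixed}
Let $p$ be fixed and $k=p$. There is a constant $C=C(\beta,h,p,r)$ such that for $\Ws_\xi$-almost all $\xi$, all $n\ge n_1(\xi)$ and all $g$ with $[g]<\infty$,
\[
\bigl|\E g(W)-\E g(\Sigma^{1/2}Z)\bigr|\le C\,[g]\,n^{-1/2}.
\]
\end{theorem}

These statements contain Theorems 1.5 and 1.6 of \cite{EM}. We use $h>0$ throughout and do not treat the conditioned zero-field model of \cite[Theorem 1.7]{EM}.

Section 2 turns the contraction argument into a plug-in theorem. Section 3 contains the facts about the Hopfield model that are needed to apply it, and Section 4 completes the proofs. The standard estimate for $\delta$ is proved in the Appendix. The only result we import is the Berry--Esseen theorem for independent vectors, and it is used for Theorem \ref{nonsmooth} alone.

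\section{The contraction method}

Identifying a limit law as the fixed point of a contraction is a well-known device; see \cite{RoRu} for a survey. For integrable random vectors in $\R^k$ we use the distance
\[
d(X,Y):=\sup_{[g]\le1}|\E g(X)-\E g(Y)| .
\]
It depends only on the two laws, satisfies the triangle inequality, and is at most $\E|X-Y|$. If $B$ is a matrix with $\|B\|\le\rho\le1$, then $[g(B\,\cdot+z)]\le\rho[g]$ for every $z$. So for any integrable $\zeta$ independent of $X$ and $Y$, conditioning on $\zeta$ gives
\begin{equation}\label{contr}
d(BX+\zeta,BY+\zeta)\le\rho\,d(X,Y).
\end{equation}
The next lemma is Lindeberg's replacement argument \cite{Li}.

\begin{lemma}\label{lind}
\textup{(a)} For $k\times k$ covariance matrices $V$ and $A$, $d(V^{1/2}Z,A^{1/2}Z)\le\frac k2\|V-A\|$.

\textup{(b)} Let $X_1,\dots,X_n$ be independent centered vectors in $\R^k$ with $|X_i|\le2\sqrt{k/n}$, whose sum has covariance $V$. Then $d(\sum_iX_i,V^{1/2}Z)\le C(k)\,n^{-1/2}$.
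\end{lemma}

\begin{proof}
Let $X_1,\dots,X_m,X_1',\dots,X_m'$ be independent and centered. Replace $X_i$ by $X_i'$ for one index at a time, expanding $g$ to second order around the sum of the other terms. The linear terms have mean zero, so
\[
d\Bigl(\sum_iX_i,\sum_iX_i'\Bigr)\le\sum_i\Bigl(\frac k2\|\Cov X_i-\Cov X_i'\|+\frac{\E|X_i|^3+\E|X_i'|^3}6\Bigr).
\]
For (a), take $X_i$ and $X_i'$ Gaussian with covariances $V/m$ and $A/m$, and let $m\to\infty$. For (b), take $m=n$ and $X_i'$ Gaussian with the covariance of $X_i$.
\end{proof}

\begin{theorem}\label{plug}
Let $W$ be a bounded random vector in $\R^k$ with $\Sigma=\E[WW^t]$, and let $U=\beta W+\sqrt\beta\,G$, where $G$ is standard normal and independent of $W$. Suppose that $U$ is a function of a random vector $\Lambda$ and that, given $\Lambda$, the vector $W-\E[W|\Lambda]$ is a sum as in Lemma \ref{lind}\textup{(b)}. For a deterministic covariance matrix $A$ with $\beta\|A\|\le\rho<1$ put
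\[
R:=\bigl|\E[W|\Lambda]-AU\bigr|+\bigl\|\Cov(W|\Lambda)-A\bigr\|,\qquad\eta:=n^{-1/2}+(\E R^2)^{1/2},
\]
and $K:=A(\Id-\beta A)^{-1}$. Then, with $C=C(\beta,k,\rho)$,
\[
d(W,K^{1/2}Z)\le C\eta,\qquad\|\Sigma-K\|\le C(\eta+\eta^2),\qquad d(W,\Sigma^{1/2}Z)\le C\eta .
\]
\end{theorem}

\begin{proof}
Let $B=\beta A$ and $Q=A+\beta A^2$. For a random vector $X$ write $TX=BX+Q^{1/2}Z'$, with $Z'$ standard normal and independent of $X$. Since $K=BKB+Q$, the vector $N=K^{1/2}Z$ has the same law as $TN$. By the definition of $U$, the vector $AU+A^{1/2}Z$ has the same law as $TW$.

Given $\Lambda$, Lemma \ref{lind} shows that the conditional laws of $W$ and $AU+A^{1/2}Z$ are at distance at most $C(n^{-1/2}+R)$. Averaging over $\Lambda$ gives $d(W,TW)\le C\eta$. By \eqref{contr},
\[
d(W,N)\le d(W,TW)+d(TW,TN)\le C\eta+\rho\,d(W,N).
\]
As $d(W,N)$ is finite, the first bound follows.

The second moments contract in the same way. Put $\mu=\E[W|\Lambda]$ and $\Delta=\|\Sigma-K\|$. We have
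\[
\Sigma=\E\bigl[\mu\mu^t+\Cov(W|\Lambda)\bigr],\qquad B\Sigma B+Q=\E\bigl[(AU)(AU)^t+A\bigr].
\]
The two integrands differ in norm by at most $(2|AU|+1)R+R^2$, and $\E|AU|^2\le C(1+\Delta)$. Using $K=BKB+Q$ and the Cauchy--Schwarz inequality, we get
\[
\Delta\le\rho^2\Delta+C\eta\bigl(1+\sqrt\Delta\bigr)+\eta^2 .
\]
Since $C\eta\sqrt\Delta\le\frac12(1-\rho^2)\Delta+C'\eta^2$, this is the second bound.

For the third it suffices to show $d(N,\Sigma^{1/2}Z)\le C\eta$. If $\eta\le1$, use the second bound and Lemma \ref{lind}(a). If $\eta>1$, then $\|\Sigma\|\le C\eta^2$ and the distance is at most $\E|N|+\E|\Sigma^{1/2}Z|\le C\eta$.
\end{proof}

\section{Auxiliary results}

From here on $C$ may change from line to line and depends only on $\beta,h,k,r$. Let $G_p$ be standard normal in $\R^p$ and independent of $\sigma$. The Hubbard--Stratonovich field is
\[
\Lambda:=\beta\,\frac{S_n}n+he_l+\sqrt{\beta/n}\;G_p .
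\]

\begin{lemma}\label{HS}
The density of $\Lambda$ is proportional to $e^{n\Phi}$. Given $\Lambda$, the spins $\sigma_i$ are independent with means $\tanh\langle\Lambda,\xi_i\rangle$.
\end{lemma}

\begin{proof}
Multiply \eqref{gibbs} by $\exp(-\frac n{2\beta}|\lambda-he_l-\beta S_n/n|^2)$ and expand the square. This shows that the joint density of $(\sigma,\Lambda)$ is proportional to
\[
\exp\Bigl(-\frac n{2\beta}|\lambda-he_l|^2\Bigr)\prod_{i=1}^ne^{\sigma_i\langle\lambda,\xi_i\rangle}.
\]
Summing over $\sigma$ gives the first claim, and fixing $\lambda$ gives the second.
\end{proof}

Let $\kappa(b):=\tanh(b)/b$, with $\kappa(0)=1$. Because $\tanh$ is concave on $[0,\infty)$, the even function $\kappa$ decreases there, and $\tanh'\le\kappa\le1$. The external field enters through the identity
\begin{equation}\label{gap}
\frac1\beta-\kappa(a)=\frac{a-\beta x^*}{\beta a}=\frac h{\beta a}=:4\gamma>0 .
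\end{equation}

\begin{lemma}\label{moment}
Suppose that $\lambda\in\R^p$ satisfies
\begin{equation}\label{adm}
(1+\delta)\max_i\kappa(\langle\lambda,\xi_i\rangle)\le\frac1\beta-2\gamma .
\end{equation}
Then
\begin{equation}\label{quad}
-\frac{|v|^2}{2\beta}\le\Phi(\lambda+v)-\Phi(\lambda)-\langle\nabla\Phi(\lambda),v\rangle\le-\gamma|v|^2\qquad\text{for all }v\in\R^p,
\end{equation}
and
\begin{equation}\label{four}
\bigl(\E|\Lambda-\lambda|^4\bigr)^{1/2}\le C\Bigl(\frac pn+|\nabla\Phi(\lambda)|^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The function $u\mapsto\log\cosh\sqrt u$ has the decreasing derivative $\kappa(\sqrt u)/2$, so it lies below its tangent at $u=b^2$. Evaluating at $u=(b+t)^2$ gives the upper bound in
\[
0\le\log\cosh(b+t)-\log\cosh b-t\tanh b\le\tfrac12\kappa(b)\,t^2\qquad(b,t\in\R).
\]
The lower bound is the convexity of $\log\cosh$. Take $b=\langle\lambda,\xi_i\rangle$ and $t=\langle v,\xi_i\rangle$, and average over $i$. Since $\frac1n\sum_i\langle v,\xi_i\rangle^2\le(1+\delta)|v|^2$, this proves \eqref{quad}.

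By Lemma \ref{HS}, the density of $Y=\sqrt n(\Lambda-\lambda)$ is proportional to $\exp\bigl(n\Phi(\lambda+y/\sqrt n)-n\Phi(\lambda)\bigr)$. Put $q=\sqrt n\,|\nabla\Phi(\lambda)|$ and $D=p+q^2\ge1$. From \eqref{quad} and $q|y|\le\frac\gamma2|y|^2+\frac{q^2}{2\gamma}$ we obtain
\[
\E e^{\gamma|Y|^2/4}\le e^{q^2/\gamma}\,\frac{\int_{\R^p}e^{-\gamma|y|^2/4}\,dy}{\int_{\R^p}e^{-(\gamma+1/\beta)|y|^2/2}\,dy}
=e^{q^2/\gamma}\Bigl(2+\frac2{\beta\gamma}\Bigr)^{p/2}\le e^{CD}.
\]
Jensen's inequality gives $\E e^{\gamma|Y|^2/(4D)}\le e^C$. Hence $\E|Y|^4\le CD^2$, which is \eqref{four}.
\end{proof}

\begin{lemma}\label{center}
If $\delta\le\delta_0:=\min\{1,2\gamma,\gamma r/2\}$, then
\[
\bigl(\E|\Lambda-\lambda_0|^4\bigr)^{1/2}\le C\Bigl(\frac pn+\delta^2\Bigr),\qquad|\lambda_*-\lambda_0|\le\frac\delta\gamma,\qquad\nabla\Phi(\lambda_*)=0 .
\]
\end{lemma}

\begin{proof}
Every $\langle\lambda_0,\xi_i\rangle$ equals $\pm a$, and $(1+\delta)\kappa(a)\le\kappa(a)+2\gamma$. By \eqref{gap}, $\lambda_0$ satisfies \eqref{adm}. Also $\tanh\langle\lambda_0,\xi_i\rangle=x^*\langle e_l,\xi_i\rangle$, so $\nabla\Phi(\lambda_0)=x^*(\Gamma-\Id)e_l$ has norm at most $\delta$. Thus \eqref{four} gives the first claim, and \eqref{quad} gives
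\[
0\le\Phi(\lambda_*)-\Phi(\lambda_0)\le\delta|\lambda_*-\lambda_0|-\gamma|\lambda_*-\lambda_0|^2 .
\]
It follows that $|\lambda_*-\lambda_0|\le\delta/\gamma<r$. So $\lambda_*$ is an interior maximum point, and hence critical.
\end{proof}

\section{Proofs of the Theorems}

Assume for now that $\delta\le\delta_0$. The vector
\[
U:=\sqrt n\,\pi_k(\Lambda-\lambda_*)=\beta W+\sqrt\beta\,\pi_kG_p
\]
is a function of $\Lambda$. By Lemma \ref{HS}, given $\Lambda$, the vector $W-\E[W|\Lambda]$ is the sum of the independent centered vectors $n^{-1/2}(\sigma_i-\tanh\langle\Lambda,\xi_i\rangle)\,\pi_k\xi_i$, each of norm at most $2\sqrt{k/n}$. We are therefore in the setting of Theorem \ref{plug}, and it remains to choose $A$ and estimate $R$. Define
\[
M(\lambda):=\frac1n\sum_{i=1}^n\tanh\langle\lambda,\xi_i\rangle\,\pi_k\xi_i,\qquad
V(\lambda):=\frac1n\sum_{i=1}^n\tanh'\langle\lambda,\xi_i\rangle\,(\pi_k\xi_i)(\pi_k\xi_i)^t .
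\]
The equation $\nabla\Phi(\lambda_*)=0$ gives $\pi_kx=M(\lambda_*)$, so
\begin{equation}\label{cond}
\E[W|\Lambda]=\sqrt n\,\bigl(M(\Lambda)-M(\lambda_*)\bigr),\qquad\Cov(W|\Lambda)=V(\Lambda).
\end{equation}
We have $|\tanh''|\le1$, $|\pi_k\xi_i|=\sqrt k$ and $\frac1n\sum_i\langle v,\xi_i\rangle^2\le2|v|^2$. Taylor's formula, applied to each summand, yields for all $\lambda,v\in\R^p$
\begin{equation}\label{taylor}
|M(\lambda+v)-M(\lambda)-M'(\lambda)v|\le\sqrt k\,|v|^2,\qquad\|V(\lambda+v)-V(\lambda)\|\le2k|v|,
\end{equation}
where $M'$ is the Jacobian matrix of $M$.

\begin{proof}[Proof of Theorem \ref{main}]
Since $|W|\le C\sqrt n$, the distance from $W$ to either of the two Gaussian vectors in the theorem is at most $C\sqrt n$. This settles \eqref{det} for $\delta>\delta_0$.

Let $\delta\le\delta_0$ and choose $A=s\,\Id$. By \eqref{gap}, $\rho:=\beta s\le\beta\kappa(a)<1$. Since $\tanh'\langle\lambda_0,\xi_i\rangle=s$ for every $i$, we have $M'(\lambda_0)=s\pi_k\Gamma$ and $V(\lambda_0)=s\pi_k\Gamma\pi_k^t$. So \eqref{taylor} implies
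\[
|M(\lambda_0+v)-M(\lambda_0)-s\pi_kv|\le\sqrt k\,|v|^2+\delta|v|,\qquad\|V(\lambda_0+v)-A\|\le2k|v|+\delta .
\]
Use both inequalities with $v=\Lambda-\lambda_0$, and the first also with $v=\lambda_*-\lambda_0$, which has norm at most $\delta/\gamma$. By \eqref{cond} and $2t\le\sqrt n\,t^2+1/\sqrt n$,
\begin{align*}
R&\le C\sqrt n\,\bigl(|\Lambda-\lambda_0|^2+\delta^2\bigr)+C\bigl(|\Lambda-\lambda_0|+\delta\bigr)\\
&\le C\sqrt n\,\bigl(|\Lambda-\lambda_0|^2+\delta^2+1/n\bigr).
\end{align*}
Lemma \ref{center} now gives
\begin{equation}\label{eta}
\eta\le C\,\frac{p+n\delta^2}{\sqrt n}.
\end{equation}
Theorem \ref{plug} yields \eqref{det}, both for $\Sigma$ and for $K=\frac s{1-\beta s}\Id$. Inserting Lemma \ref{patterns} gives \eqref{as}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonsmooth}]
Constants may now depend on $a_\G$. As $|g|\le1$, the bound \eqref{det} is trivial for $\delta>\delta_0$. For $\delta\le\delta_0$ we keep $A=s\,\Id$ and the notation of the proof of Theorem \ref{plug}. By \eqref{eta} it suffices to prove the bound $C\eta$, and we may assume $\eta\le1$.

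We use the multivariate Berry--Esseen theorem in the following form \cite[\S13]{BR}. If $X_1,\dots,X_n$ are independent and centered, $|X_i|\le b/\sqrt n$ and $\Cov(\sum_iX_i)=\Id$, then every Borel function $f:\R^k\to[-1,1]$ satisfies
\[
\Bigl|\E f\Bigl(\sum_iX_i\Bigr)-\E f(Z)\Bigr|\le\frac{c}{\sqrt n}+c\sup_{y\in\R^k}\E\tilde f\Bigl(Z+y,\frac{c}{\sqrt n}\Bigr),\qquad c=c(k,b).
\]
For $f\in\G$ the right-hand side is $O(n^{-1/2})$, by affine invariance and \eqref{class}. We also note that for $|g|\le1$ and covariance matrices $V_1,V_2$ with $V_2\ge s\,\Id$,
\begin{equation}\label{tv}
\bigl|\E g(y_1+V_1^{1/2}Z)-\E g(y_2+V_2^{1/2}Z)\bigr|\le C\bigl(|y_1-y_2|+\|V_1-V_2\|\bigr).
\end{equation}
This is trivial if $\|V_1-V_2\|>s/2$. Otherwise differentiate the Gaussian density along the segment from $(y_1,V_1)$ to $(y_2,V_2)$, on which the covariance stays above $\frac s2\Id$.

Let $g\in\G$. On the event $R\le s/2$ we have $V(\Lambda)\ge\frac s2\Id$. The Berry--Esseen theorem for the standardized conditional law of $W$, together with \eqref{tv}, then gives
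\[
\bigl|\E[g(W)|\Lambda]-\E[g(sU+\sqrt s\,Z)|\Lambda]\bigr|\le C(n^{-1/2}+R).
\]
For $R>s/2$ this is trivial. Hence $|\E g(W)-\E g(TW)|\le C\eta$. As in \cite{BBE}, the Gaussian part now smooths the test function. Since $Q\ge s\,\Id$, the function $\bar g(w)=\E g(Bw+Q^{1/2}Z)$ has $[\bar g]\le C$, and therefore
\[
|\E g(TW)-\E g(N)|=|\E\bar g(W)-\E\bar g(N)|\le C\,d(W,N)\le C\eta .
\]
Finally, $K\ge s\,\Id$ and $\|\Sigma-K\|\le C\eta$, so \eqref{tv} allows us to replace $N$ by $\Sigma^{1/2}Z$. This proves \eqref{det}, and \eqref{as} follows from Lemma \ref{patterns}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
We expand around $\lambda_*$ instead of $\lambda_0$. By Lemma \ref{patterns}, $\delta\to0$ almost surely, and then Lemma \ref{center} gives $\max_i|\langle\lambda_*-\lambda_0,\xi_i\rangle|\le\sqrt p\,\delta/\gamma\to0$. By \eqref{gap} and the continuity of $\kappa$, the point $\lambda_*$ satisfies \eqref{adm} for large $n$. As it is critical, \eqref{four} gives $\E|\Lambda-\lambda_*|^4\le Cn^{-2}$.

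Choose $A=V(\lambda_*)$, which equals $M'(\lambda_*)$ because $k=p$. From $\tanh'\le\kappa$ and \eqref{adm} we get $\beta\|A\|\le1-2\beta\gamma$. By \eqref{cond} and \eqref{taylor},
\[
R\le C\sqrt n\,|\Lambda-\lambda_*|^2+C|\Lambda-\lambda_*| .
\]
So $\eta\le Cn^{-1/2}$, and Theorem \ref{plug} gives the claim.
\end{proof}

\section{Appendix}

For completeness we include the usual net argument for sample covariance matrices; compare \cite[Section 4.6]{Ve}.

\begin{lemma}\label{patterns}
There is an absolute constant $L$ such that, for every sequence $p=p(n)\le n$ and $\Ws_\xi$-almost all $\xi$, we have $n\delta^2\le L^2(p+\log n)$ for all large $n$.
\end{lemma}

\begin{proof}
For a unit vector $u$, the variable $X=\langle u,\xi_1\rangle$ satisfies $\E_\xi X^2=1$ and $\E_\xi e^{tX}=\prod_\mu\cosh(tu_\mu)\le e^{t^2/2}$. Averaging over a centered normal $t$ of variance $1/2$ gives $\E_\xi e^{X^2/4}\le\sqrt2$. With $e^y\le1+y+y^2e^{|y|}$ it follows that $\E_\xi e^{t(X^2-1)}\le e^{ct^2}$ for $|t|\le1/8$, where $c$ is absolute.

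A maximal $\frac14$-separated subset $\mathcal N$ of the unit sphere has at most $9^p$ points, by comparison of volumes. Replacing a unit vector $u$ by a nearest point of $\mathcal N$ changes $\langle u,(\Gamma-\Id)u\rangle$ by at most $\delta/2$. Hence $\delta\le2\max_{u\in\mathcal N}|\langle u,(\Gamma-\Id)u\rangle|$, and by independence of the $\xi_i$,
\[
\E_\xi e^{tn\delta/2}\le2\cdot9^pe^{cnt^2}\qquad(0\le t\le1/8).
\]
Put $q=p+\log n\le2n$ and $t=\frac1{12}\sqrt{q/n}$. For $L$ large enough, Markov's inequality gives
\[
\Ws_\xi\bigl(n\delta^2>L^2q\bigr)\le2\cdot9^pe^{cq-Lq/24}\le2n^{-2}.
\]
The Borel--Cantelli lemma finishes the proof.
\end{proof}

\end{document}
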